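# Non-overshooting control with a rate-limited input: the exact precision limit

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wang and Mao proposed a bounded, smoothed sliding mode controller for non-overshooting tracking under a disturbance that is only known to be bounded. We determine how precise any such controller can be. The error system is $\ddot e=u+d$ with exact state measurements, $|d|\le L$, $|u|\le K$ and $|\dot u|\le R$, where $K>L$. From every initial state at which overshoot can be avoided, the least worst-case ultimate error of a causal non-overshooting controller is exactly $C(K/L)\,L^3/R^2$, and it is attained. The constant is given by a min–max formula over one scalar function, the braking profile. We prove that $8.69<C(\kappa)<8.75$ for $\kappa\ge1.68$, and that $C(\kappa)=2/(\kappa-1)+O(1)$ as $\kappa\downarrow1$. Linear time-invariant controllers cannot go below the constant $9$. For $K\ge1.68L$, nonlinear control is therefore strictly better, but by less than 4%.

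**Nomenclature**

| Symbol | Meaning |
|---|---|
| $e,\ v$ | tracking error and its derivative |
| $u,\ d$ | control input and disturbance |
| $x=(e,v,u)$ | state of the rate-limited error system |
| $L,\ K,\ R$ | bounds on disturbance, input and input rate |
| $\kappa$ | ratio $K/L$ |
| $W=2E$ | width of an error band |
| $a,\ G_a$ | braking profile and its stopping distance |
| $U_a,\ J_a$ | peak excursion and required width |
| $C(\kappa)$ | optimal normalized width |

## 1 Introduction

This paper asks how close to a reference a second-order system can stay without ever crossing it, when the disturbance is merely bounded and the control must change gradually. The question arises when an aircraft holds its position near an obstacle in gusts.

Non-overshooting controllers have been designed by backstepping [2], by homogeneous feedback [3] and by quasi-continuous sliding modes [4]. The discontinuity that rejects a bounded disturbance is usually smoothed by a boundary layer [5]. Wang and Mao [1] use a tanh function for this purpose, and Ruderman and Efimov [6] regularize the law of [4]. Both papers estimate the residual error of their own law. Remark 5.4 of [1] advises balancing smoothness against precision, but leaves open which combinations are possible.

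Several related limits are known. Seiler, Ozdemir and Balas [7] find the optimal peak error under a rate constraint for a one-state plant with disturbance preview. Trodden, Maestre and Ishii [8] give sufficient conditions for the nonexistence of robust controllers in discrete time. Zapf et al. [9] prove optimal accuracy orders for a sampled double integrator with a Lipschitz disturbance and an unrestricted input. Peak minimization is classically expressed through controlled invariant sets [10, 11], and Stoorvogel [12] showed by example that nonlinear controllers can beat linear ones in such problems. To our knowledge, the optimal value for the rate-limited double integrator has not been determined.

In this paper, that three-dimensional differential game is reduced, without loss, to the choice of one function of one variable. The function specifies how hard the controller may brake at each velocity while remaining ready for a reversal of the disturbance.

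For exact measurements and $K>L$, the contributions are:

1. An exact formula for the narrowest error band that any causal controller can maintain (Theorem 3.1).
2. A lower bound and an explicit profile that determine the constant to within 0.7% when $K\ge1.68L$, and its leading asymptotics as $K\downarrow L$ (Theorem 3.2).
3. The sharp constant $9$ for linear time-invariant controllers when $K\ge5L/3$ (Theorem 3.3).
4. Convergence to the optimal band without overshoot, from every state at which any controller can avoid overshoot (Theorem 5.1).

## 2 Problem description and analysis

*2.1 Error system and admissible controllers*

The plant of [1] is $\ddot x_1=h(t)+u_{\rm p}-\delta(t)$, with known $h$ and reference $x_d$. Setting $e=x_d-x_1$, $u=-h-u_{\rm p}$ and $d=\ddot x_d+\delta$ gives

$$\dot e=v,\qquad \dot v=u+d. \tag{1}$$

A *disturbance* is any measurable function with $|d|\le L$. Fix an initial state $(e_0,v_0,u_0)$ with $|u_0|\le K$. A *controller* assigns to each disturbance a Lipschitz input with $u(0)=u_0$ and

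$$|u|\le K,\qquad |\dot u|\le R. \tag{2}$$

It must be causal: disturbances that agree on $[0,t]$ receive inputs that agree on $[0,t]$. Since $d=\dot v-u$, this is the information contained in the measured history. The definition covers every well-posed deterministic feedback that respects (2), including nonlinear, dynamic and time-varying ones.

*2.2 Performance metric*

We take $e_0\ge0$; the other case is symmetric. A controller is *non-overshooting* if $e(t)\ge0$ for all $t$ and all disturbances. Its *precision* is

$$\sup_d\ \limsup_{t\to\infty}e(t).$$

**Remark 2.1** (*The smoothed sliding mode*): Near the reference, the smoothed law of [1] is

$$u=-k_2\tanh[\rho(v+k_1e)]. \tag{3}$$

For fixed finite gains and small $\nu>0$, both (3) and the outer branch of that law give $u\le L/2$ on $\{e\ge0,\ v\ge-\nu\}$. Under $d\equiv-L$, a trajectory that kept $e\ge0$ would therefore eventually keep $v\le-\nu$, which is impossible. So the non-overshooting assertion of Theorems 3.2 and 5.2 in [1] fails in this strict sense. The error band has to be placed entirely on one side of the reference, and its full width is the quantity to minimize.

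*2.3 Normalization and holding sets*

Measure time in units of $L/R$, the signals $u$ and $d$ in units of $L$, $v$ in units of $L^2/R$, and $e$ in units of $L^3/R^2$. Then

$$|d|\le1,\qquad|\dot u|\le1,\qquad|u|\le\kappa=K/L,\qquad\kappa>1.$$

These units are used from here on, except in Sections 5–7.

A *holding set* of width $W$ is a nonempty compact convex set

$$S=-S\subset\{|e|\le W/2,\ |u|\le\kappa\}$$

such that from each of its points some trajectory with $d\equiv1$ and $|\dot u|\le1$ remains in $S$ forever.

**Lemma 2.1** (*From an ultimate bound to a holding set*): Suppose that a controller gives, for each disturbance, $|e(t)|\le W/2$ for all sufficiently large $t$. Then:

(i) There are a time $T$ and a disturbance $d_*$ such that every disturbance agreeing with $d_*$ on $[0,T]$ gives $|e(t)|\le W/2$ for all $t\ge T$.

(ii) A holding set of width $W$ exists.

See the Appendix for the proof. ∎

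## 3 The narrowest error band

*3.1 Configuration of the braking profile*

Suppose that the system rests with $u=1$ against $d=-1$, and that the disturbance then reverses. The error grows by at least $\max_t(t^2-t^3/6)=16/3$. Achieving this value leaves $u=-3$, after which a second reversal forces an excursion of $128/3$. The controller must therefore release its braking before the error stops growing.

A *profile* is a continuous function $a:[0,M]\to[0,\kappa-1]$, for some $0<M<\infty$, such that on $(0,M)$:

- $a$ is positive;
- $v/a(v)$ is nondecreasing;
- $v+a(v)^2/2$ is nondecreasing.

The value $a(v)$ is the net deceleration at velocity $v$. The corresponding stopping distance is

$$G_a(v)=\int_0^v\frac{s\,ds}{a(s)},\qquad 0\le v\le M. \tag{4}$$

Set $G_a=0$ for $v<0$ and $G_a=+\infty$ for $v>M$. Then $G_a$ is convex, nondecreasing and lower semicontinuous.

If $d=1$ and $u$ decreases at full rate, the velocity at time $\tau$ is $y(\tau)=v+(u+1)\tau-\tau^2/2$. Define

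$$F_a(v,u,\tau)=v\tau+\frac{(u+1)\tau^2}{2}-\frac{\tau^3}{6}+G_a(y(\tau)),\qquad U_a(v,u)=\sup_{\tau\ge0}F_a(v,u,\tau). \tag{5}$$

While braking at velocity $v$, the controller needs the room $G_a(v)$ ahead. It also needs the room $U_a(-v,1+a(v))$ behind, in case the disturbance reverses. Accordingly, let

$$J_a(v)=G_a(v)+U_a(-v,1+a(v)),\qquad C(\kappa)=\inf_a\ \sup_{0\le v\le M}J_a(v), \tag{6}$$

where the infimum is over all profiles, with $M$ free.

*3.2 Exact width for causal controllers*

**Theorem 3.1** (*Profiles solve the game*): For $\kappa>1$ and $W>0$, the following are equivalent.

(i) From some initial state, some controller gives, for each disturbance, $|e(t)|\le W/2$ for all sufficiently large $t$.

(ii) Some profile satisfies $J_a\le W$ on $[0,M]$.

(iii) From the origin, some controller gives $|e(t)|\le W/2$ for all $t\ge0$ and all disturbances.

(iv) $W\ge C(\kappa)$.

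In particular, the infimum in (6) is attained. See the Appendix for the proof. ∎

**Theorem 3.2** (*Value of the constant*): The function $C$ is finite and nonincreasing on $(1,\infty)$. Moreover:

(i) $C(\kappa)>8.69$ for every $\kappa>1$.

(ii) $C(\kappa)<8.75$ for every $\kappa\ge1.68$.

(iii) $C(\kappa)=2/(\kappa-1)+O(1)$ as $\kappa\downarrow1$.

See the Appendix for the proof. ∎

**Remark 3.1** (*Amplitude and rate*): Raising the amplitude limit beyond $1.68L$ narrows the optimal band by less than 0.7%. Doubling the rate limit divides its width by four.

**Remark 3.2** (*Feedback realization*): For a profile with $J_a\le W$, the proof gives the globally Lipschitz, time-invariant feedback (15) for $\dot u$, with a gain $k$. From the origin, it meets the bounds on $e$, $u$ and $\dot u$ up to $O(k^{-1/2})$, uniformly in time and in the disturbance.

*3.3 Exact width for linear controllers*

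Call a controller *linear time-invariant* if its closed loop satisfies

$$\dot u(t)=w_0(t)+\int_{[0,t]}d(t-s)\,\mu(ds), \tag{7}$$

where $w_0$ is independent of $d$ and $\mu$ is a signed measure that is finite on bounded intervals. This includes PD and PID control with any set-point.

**Theorem 3.3** (*Linear controllers*): A linear time-invariant controller can satisfy Theorem 3.1(i) only if $W\ge9$. If $\kappa\ge5/3$, the controller

$$u(t)=-\frac49\int_{t-3}^{t}d(s)\,ds+\frac1{18}\int_{t-9}^{t-3}d(s)\,ds, \tag{8}$$

with $d=0$ at negative times, satisfies Theorem 3.1(iii) with $W=9$.

See the Appendix for the proof. ∎

The extremal objects in that proof are classical. They are Matorin's spline for the third-order Landau inequality on the half-line [13] and Stechkin's corresponding three-point differentiation formula [14]. Theorem 3.2 shows that the linear optimum they yield is not optimal among all controllers when $\kappa\ge1.68$.

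## 4 Examples of braking profiles

We first evaluate $J_a$ for a nondecreasing profile. Put $\alpha=2+a(v)$ and $c=\alpha^2/2-v$. In $F_a(-v,1+a(v),\tau)$, the velocity is $y=c-(\tau-\alpha)^2/2$. If $c\le0$, then $J_a(v)=G_a(v)$.

Suppose that $a(0)^2/2<c\le M$. The derivative $\partial_\tau F_a$ equals $y$ where $y<0$, and $y\,[1-(\tau-\alpha)/a(y)]$ where $y>0$. Hence the maximum is at $\tau=0$ or at the unique time with $\tau-\alpha=a(y)$. If $y_*$ solves $y_*+a(y_*)^2/2=c$, this gives

$$J_a(v)=G_a(v)+\max\Big\{0,\ \frac{\alpha^3}{3}-v\alpha+y_*a(y_*)+\frac{a(y_*)^3}{3}+G_a(y_*)\Big\}. \tag{9}$$

The function $U_a$ is a supremum of convex functions. Therefore $J_a$ is convex on every interval where $a$ is affine, and **a piecewise affine profile needs to be checked only at its vertices**.

**Example 4.1** (*Constant profile*): Let $a\equiv\varepsilon=\kappa-1$ and $M=(2+\varepsilon)^2/2$, so that $G_a(v)=v^2/(2\varepsilon)$. Taking $\tau=2+\varepsilon$ in (5) shows that $J_a(0)\ge G_a(M)=J_a(M)$. At $v=0$ we have $y_*=2+2\varepsilon$, and (9) gives

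$$C(\kappa)\le J_a(0)=\frac2\varepsilon+\frac{20}3+8\varepsilon+4\varepsilon^2+\frac23\varepsilon^3. \tag{10}$$

**Example 4.2** (*A profile that beats every linear controller*): Let $M=2.25$, and let $a$ interpolate the first two columns of Table I linearly. Its slopes are

$$0.42,\quad 0.3466\ldots,\quad 0.2975,\quad 0.26,\quad 0.225,\quad 0.$$

It is positive, nondecreasing and concave, so it is a profile for $\kappa\ge1.68$. On a piece where $a(v)=a_0+a_1v$ with $a_1>0$, an antiderivative of $v/a(v)$ is

$$\frac v{a_1}-\frac{a_0}{a_1^2}\ln(a_0+a_1v).$$

At every vertex, $1.34<c<2.23$, so (9) applies. The value $y_*$ solves a quadratic equation, with $a(y)=0.23+0.225y$ in the first six rows and $a(y)=0.181+0.26y$ in the last.

Table I. Vertex values. The first two columns are exact and the others are rounded.

| $v$ | $a(v)$ | $G_a(v)$ | $y_*$ | $a(y_*)$ | $G_a(y_*)$ | $J_a(v)$ |
|---|---|---|---|---|---|---|
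| 0 | 0.108 | 0 | 1.9919 | 0.6782 | 4.1606 | 8.738 |
| 0.2 | 0.192 | 0.1239 | 1.9750 | 0.6744 | 4.1112 | 8.742 |
| 0.5 | 0.296 | 0.5475 | 1.9171 | 0.6614 | 3.9424 | 8.741 |
| 0.9 | 0.415 | 1.3298 | 1.8127 | 0.6379 | 3.6426 | 8.737 |
| 1.4 | 0.545 | 2.5233 | 1.6568 | 0.6028 | 3.2069 | 8.734 |
| 2 | 0.680 | 4.1845 | 1.4380 | 0.5535 | 2.6214 | 8.715 |
| 2.25 | 0.680 | 4.9657 | 1.2174 | 0.4975 | 2.0651 | 8.064 |

Thus $J_a<8.75$ on all of $[0,M]$.

## 5 Non-overshooting control for uncertain systems

We return to physical units. For a given initial state, let $e^\flat$ be the solution of (1) with

$$u^\flat(t)=\min\{u_0+Rt,\ K\},\qquad d\equiv-L.$$

It is cubic in time until the input saturates, and quadratic afterwards.

**Theorem 5.1** (*Optimal precision on the largest possible domain*): Let $K>L>0$, $R>0$, $e_0\ge0$ and $|u_0|\le K$.

(i) A non-overshooting controller exists if and only if $e^\flat(t)\ge0$ for all $t\ge0$.

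(ii) Every non-overshooting controller has precision at least $C(K/L)L^3/R^2$.

(iii) Whenever the condition in (i) holds, there are a controller and constants $N,\gamma>0$ such that, for all disturbances and all $t\ge0$,

$$0\le e(t)\le C(K/L)\frac{L^3}{R^2}+N\exp(-\gamma t). \tag{11}$$

The constants $N$ and $\gamma$ may depend on the initial state. See the Appendix for the proof. ∎

**Remark 5.1** (*How far the design can be improved*): The aims of [1] include unrestricted initial states, a bounded smoothed input and high precision without overshoot. Under (2), part (i) is the exact restriction on initial states, and (11) is the exact limit on precision. The two limits can be reached together. As in [1], our construction has a reaching stage followed by a regulating stage.

## 6 UAV control application

*6.1 Comparison with the flight-test parameters*

Take the numerical values used for the $x$-channel at takeoff in Section 8.1 of [1]:

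$$L=4.5,\quad K=8,\quad k_1=1,\quad k_2=7.05,\quad\rho=4.83.$$

The equilibria of (3) under $d\equiv\pm L$ are separated by

$$\frac{2\operatorname{artanh}(L/k_2)}{\rho k_1}\approx0.313.$$

No shift of the set-point can give this law a better non-overshooting precision. When the disturbance reverses at one of these equilibria, the law demands the rate

$$2L\rho k_2\,(1-L^2/k_2^2)\approx181.6.$$

With $R=181$ and $K/L>1.68$, Theorems 3.2 and 5.1 place the optimal precision between $0.0241$ and $0.0244$. Thus the same actuator permits a guaranteed band more than twelve times narrower than this tuning gives.

*6.2 Limitations*

This comparison is a worst-case calculation on model (1), not a flight test, and other tunings of (3) may do better. Measurement noise and delay are not modelled. We have no closed form for $C(\kappa)$. The controller that attains the constant exactly is obtained by compactness, while (8) and (15) are explicit.

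## 7 Conclusions

For the disturbed double integrator with exact measurements, amplitude limit $K>L$ and rate limit $R$, the best non-overshooting precision is $C(K/L)L^3/R^2$ wherever overshoot is avoidable. A single braking profile determines the constant. For $K\ge1.68L$, it lies between $8.69$ and $8.75$, strictly below the linear optimum $9$.

## Appendix

*Proof of Lemma 2.1:*

(i) Suppose the claim is false. Start from $T_0=0$ and any disturbance $d_0$. Given $(T_j,d_j)$, there is a disturbance $d_{j+1}$, equal to $d_j$ on $[0,T_j]$, that gives $|e(t_j)|>W/2$ at some $t_j\ge T_j$. Put $T_{j+1}=t_j+1$. By causality, the disturbance that equals $d_j$ on $[0,T_j]$ for every $j$ violates the bound at all the times $t_j\to\infty$. This is a contradiction.

(ii) Let $Q$ be the set of states reached at times $t\ge T$ under the disturbances in (i). Continuing with $d\equiv1$, or with $d\equiv-1$, gives a trajectory in $Q$ from each point of $Q$. Since

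$$|e(t+1)-e(t)-v(t)|\le(\kappa+1)/2, \tag{12}$$

the set $Q$ is bounded. From each point of $Q\cup(-Q)$, some trajectory with $d\equiv1$ remains in that set. This property passes to the convex hull by linearity, and to its closure by the Arzelà–Ascoli theorem. The closed convex hull is a holding set. ∎

*Proof of Theorem 3.1:*

*Proof introduction.* Put $E=W/2$. Step A extracts a profile from a holding set and proves (i)⇒(ii). Step B builds a convex set from a profile. Step C keeps the state in that set, which proves (ii)⇒(iii), and then treats (iv). The implications (iii)⇒(i) and (ii)⇒(iv) are immediate.

**A. From a holding set to a profile**

Let $S$ be given by Lemma 2.1, and put $M=\max_Sv$. If $M=0$, then $v=0$ on $S$. This forces $u=-1$ on $S$, contrary to symmetry. So $M>0$. For $|v|\le M$, define

$$g(v)=\max\{e:(e,v,u)\in S\},\qquad \hat a(v)=\max\{-1-u:(e,v,u)\in S\}.$$

Both functions are concave and upper semicontinuous on a compact interval, hence continuous. Also $\hat a\le\kappa-1$. A point of $S$ that maximizes $e$ must have $v\le0$, so $g$ is nonincreasing on $[0,M]$.

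*The width inequality.* Let $v\in(0,M)$ be a point of differentiability of $g$. Follow a trajectory in $S$ from a point $(g(v),v,u)$. Differentiating $e(t)\le g(v(t))$ at $t=0$ gives

$$v\le g'(v)(u+1)\le-g'(v)\,\hat a(v).$$

So $\hat a$ is positive almost everywhere on $(0,M)$, and by concavity everywhere on that interval. Concavity also shows that $\hat a(v)/v$ is nonincreasing there.

Define $G_{\hat a}$, $U_{\hat a}$ and $J_{\hat a}$ by (4)–(6). Integrating the last inequality gives

$$G_{\hat a}(v)\le g(0)-g(v)\le W,\qquad0\le v\le M.$$

Hence $e+G_{\hat a}(v)\le E$ on $S$.

A trajectory in $S$ with $d\equiv1$ satisfies $u(\tau)\ge u(0)-\tau$. Its velocity and position are therefore at least those produced by $\dot u=-1$. Since $G_{\hat a}$ is nondecreasing,

$$e+U_{\hat a}(v,u)\le E\quad\text{on }S.$$

Take a point $(e,v,-1-\hat a(v))\in S$. Apply $e+G_{\hat a}\le E$ to this point and $e+U_{\hat a}\le E$ to its negative. Adding the two gives

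$$J_{\hat a}(v)\le W,\qquad 0\le v\le M. \tag{13}$$

*The last profile condition.* The function $v+\hat a(v)^2/2$ need not be monotone. Define $a\ge0$ by

$$a(v)^2=\max_{0\le s\le v}\,[\hat a(s)^2-2(v-s)].$$

Then $a$ is continuous, $\hat a\le a\le\kappa-1$, and $v+a(v)^2/2$ is nondecreasing.

To see that $a(v)/v$ is nonincreasing, let $0<v<v'$ and let $s$ be a maximizer for $v'$. If $s\le v$, then $a(v')\le a(v)$. If $s>v$, then

$$a(v')/v'\le\hat a(s)/s\le\hat a(v)/v\le a(v)/v.$$

Thus $a$ is a profile, and $G_a\le G_{\hat a}$.

It remains to show that $J_a\le W$. Fix $v$ and a maximizer $s$ for $v$. On $[s,v]$ we have $a(y)^2=\hat a(s)^2-2(y-s)$. In particular, $a(s)=\hat a(s)$, so (13) gives $J_a(s)\le W$. With $\omega=a(s)-a(v)\ge0$,

$$G_a(v)-G_a(s)\le v\int_s^v\frac{dy}{a(y)}=v\omega.$$

Write $f_v(\tau)=F_a(-v,1+a(v),\tau)$. By (5), $f_s(\tau)\ge f_v(\tau)+\omega\tau^2/2$. For $\tau\ge\sqrt{2v}$, it follows that

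$$G_a(v)+f_v(\tau)\le G_a(s)+f_s(\tau)\le W.$$

On $[0,\sqrt{2v}]$, the velocity $-v+(2+a(v))\tau-\tau^2/2$ is either negative throughout or increasing. So $f_v$ is nonincreasing until this velocity becomes positive, and nondecreasing afterwards. Its maximum on the interval is at an endpoint. At $\tau=0$ we have $f_v=0$ and $G_a(v)\le W$. Therefore $J_a(v)\le W$, which proves (ii).

**B. From a profile to a convex set**

Assume (ii), and drop the subscript $a$. Put $c(v)=(2+a(v))^2/2-v$. Finiteness of $J$ implies $c\le M$ on $[0,M]$, while $c(0)\ge2$. By continuity, some $M'\in[2,M]$ satisfies $\max_{[0,M']}c=M'$. Restricting $a$ to $[0,M']$ does not change $J$ there. We may therefore assume that

$$M=\max_{[0,M]}c\ge2.$$

Define the closed convex sets

$$X=\{e+U(v,u)\le E,\ u\le\kappa\},\qquad Y=\{e+G(v)\le E\},\qquad S=X\cap(-X).$$

Taking $\tau=0$ in (5) shows that $X\subset Y$. Thus $S$ is compact and lies in $\{|e|\le E,\ |u|\le\kappa\}$.

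Decreasing any coordinate of a point of $X$ keeps it in $X$. Along the flow with $d=1$ and $\dot u=-1$,

$$e(t)+F(v(t),u(t),\tau)=e(0)+F(v(0),u(0),t+\tau).$$

These two facts show that $X$ is invariant under $\dot u=-1$ for every disturbance. By symmetry, $-X$ is invariant under $\dot u=+1$. We must show that the two requirements never conflict.

*The projection of $S$.* We claim that $S$ and $Y\cap(-Y)$ have the same projection on the $(e,v)$-plane. For $0\le v\le M$, let

$$x_v=(E-G(v),\ v,\ -1-a(v)).$$

The inequality $J(v)\le W$ gives $-x_v\in X$.

Next put $y=v-a(v)\tau-\tau^2/2$. While $0<y<v$,

$$y+\tfrac12(a(v)+\tau)^2=v+\tfrac12a(v)^2\ge y+\tfrac12a(y)^2.$$

Hence

$$\partial_\tau F(v,-1-a(v),\tau)=y\Big[1-\frac{a(v)+\tau}{a(y)}\Big]\le0.$$

Once $y\le0$, the derivative is $y\le0$. So $U(v,-1-a(v))=G(v)$, and $\pm x_v\in S$.

Now choose $v$ with $c(v)=M$, and put $\alpha=2+a(v)$. Since $v\le M$, we have $v\le\alpha^2/4$. In time $\alpha$, the flow with $d=1$ and $\dot u=-1$ carries $-x_v$ to

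$$\big(G(v)-E+\alpha^3/3-v\alpha,\ M,\ -1\big)\in X.$$

The first coordinate is at least $-E$, so $(-E,M,-1)\in X$. Also $U(-M,1)=0$, because $M\ge2$. Thus $(-E,M,-1)\in S$.

The projection of $S$ now contains $(-E,0)$, $(-E,M)$ and every point $(E-G(v),v)$ with $0\le v\le M$. By convexity it contains the whole section $-E\le e\le E-G(v)$ for each such $v$. Symmetry proves the claim.

*The boundary inequality.* We show that every outward normal $n=(n_1,n_2,n_3)$ to $S$ at $x=(e,v,u)$ satisfies

$$n_1v+n_2(u+d)\le|n_3|\qquad\text{for all }|d|\le1. \tag{14}$$

By symmetry, assume $n_3\ge0$. Let $x'=(e',v',u')\in X\cap(-Y)$. By the claim, some point $(e',v',u'')$ lies in $S$. The point $(e',v',\max\{u',u''\})$ lies in both $X$ and $-X$, so $n\cdot x'\le n\cdot x$. Hence $n$ is also normal to $X\cap(-Y)$ at $x$.

The origin belongs to $X$ and to the interior of $-Y$. When one convex set meets the interior of another, the normal cone of their intersection is the sum of their normal cones [15, Corollary 23.8.1]. Thus $n=n'+n''$, with $n'$ normal to $X$ and $n''$ normal to $-Y$ at $x$.

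Invariance of $X$ gives $n'\cdot(v,u+d,-1)\le0$. Invariance of $-X\subset-Y$ gives $n''\cdot(v,u+d,1)\le0$. Since $Y$ places no restriction on $u$, we have $n''_3=0$. Adding the two inequalities proves (14).

**C. Construction of the controller**

We use a smoothed form of the extremal aiming rule of Krasovskii and Subbotin [16]. Write

$$\dot x=Ax+b\dot u+(0,d,0)^{\mathsf T},\qquad Ax=(v,u,0)^{\mathsf T},\qquad b=(0,0,1)^{\mathsf T}.$$

For $H=-(1,3,3)$, all eigenvalues of $A+bH$ equal $-1$. Choose a positive definite $P$ with

$$(A+bH)^{\mathsf T}P+P(A+bH)\le-P.$$

Let $\pi(x)$ be the nearest point of $S$ in the $P$-norm. Put $\zeta=x-\pi(x)$ and $n=P\zeta$, so that $n$ is normal to $S$ at $\pi(x)$. For $k\ge1$, apply the globally Lipschitz feedback

$$\dot u=-\operatorname{sat}(kn_3)+H\zeta, \tag{15}$$

where $\operatorname{sat}$ truncates to $[-1,1]$. The function $V=\zeta^{\mathsf T}P\zeta$ has gradient $2n$. By (14) at $\pi(x)$,

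$$\dot V\le2\big(|n_3|-n_3\operatorname{sat}(kn_3)\big)-V\le\frac1{2k}-V.$$

From the origin, $V\le1/(2k)$ for all time. So the bounds $|e|\le E$, $|u|\le\kappa$ and $|\dot u|\le1$ hold up to $O(k^{-1/2})$.

Inputs with $u(0)=0$ and a common Lipschitz bound form a compact space under locally uniform convergence. By Tychonoff's theorem, the maps $d\mapsto u$ produced by (15) have a cluster point in the product topology as $k\to\infty$. Causality is a closed condition, and the cluster point meets the three bounds exactly. This proves (iii).

Finally, if $W\ge C(\kappa)$, then (ii), and hence (iii), holds for every width $W+1/j$. The same compactness argument gives (iii) for $W$. ∎

*Proof of Theorem 3.2:*

Monotonicity follows from (6), finiteness from Example 4.1, and part (ii) from Example 4.2.

For part (iii), take $\tau=2$ in (5). Every profile satisfies

$$J_a(0)\ge U_a(0,1)\ge\frac83+G_a(2)\ge\frac83+\frac2{\kappa-1}.$$

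Together with (10), this proves (iii).

For part (i), let $S$ be a holding set of width $W=C(\kappa)$. For parameters $p>0$ and $0<\theta\le1/2$, put

$$r=\tfrac12p^2(1-\theta^2),\qquad\ell(x)=e+pv+ru,\qquad\eta=\max_S\ell.$$

Follow a trajectory in $S$ with $d\equiv1$ from a maximizer of $\ell$. By symmetry, $\ell\ge-\eta$ along it. We choose multipliers that eliminate the unknown $\eta$.

*First interval.* On $[0,t_1]$, with $t_1=(1-\theta)p$, let $r_1(t)=[(p-t)^2-\theta^2p^2]/2\ge0$. Then

$$\frac d{dt}\big[e+(p-t)v+r_1u\big]=p-t+r_1\dot u\ge p-t-r_1.$$

Integration gives

$$e(t_1)+\theta p\,v(t_1)\ge\eta+r-I,\qquad I=\tfrac16p^3(1-\theta)^2(1+2\theta). \tag{16}$$

*Second interval.* Let $m$ solve

$$r\ddot m-p\dot m+m=0,\qquad m(t_1)=1,\qquad r\dot m(t_1)=\theta p.$$

The ratio $s=r\dot m/m$ satisfies $r\dot s=-(s^2-ps+r)$. Since $p^2<4r$, it decreases to zero at a finite time $t_2$. On $[t_1,t_2]$ we have $\dot m\ge0$, and

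$$\frac d{dt}(me+r\dot mv)=\dot m(\ell+r)\ge\dot m(r-\eta). \tag{17}$$

With $\beta=\sqrt{1-2\theta^2}$,

$$\ln m(t_2)=\int_0^{\theta p}\frac{s\,ds}{s^2-ps+r}=\frac1\beta\arctan\frac{\theta\beta}{1-\theta-\theta^2}-\operatorname{artanh}\theta.$$

This expression is independent of $p$. It equals $0.6918\ldots<\ln2$ at $\theta=0.4822$, and $0.8017\ldots>\ln2$ at $\theta=1/2$. Choose $\theta$ between these values so that $m(t_2)=2$. Integrating (17) and using (16) then gives

$$W\ge2e(t_2)\ge2r-I.$$

For $p=4(1+\theta)/[(1-\theta)(1+2\theta)]$, this becomes

$$W\ge B(\theta)=\frac{16(1+\theta)^3}{3(1-\theta)(1+2\theta)^2}.$$

Since $(\ln B)'=6\theta/[(1-\theta^2)(1+2\theta)]>0$, we obtain $W\ge B(0.4822)=8.6915\ldots$ ∎

*Proof of Theorem 3.3:*

Comparing $d$ with $-d$ in (7) shows that the integral in (7) is bounded by $1$ for every disturbance. Hence $\mu$ has total variation at most $1$. The impulse response from $d$ to $e$ is

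$$q(t)=t+\frac12\int_{[0,t]}(t-s)^2\,\mu(ds).$$

Take $T$ and $d_*$ from Lemma 2.1(i). For $t>T$, continue $d_*$ by $d(s)=\pm\operatorname{sign}q(t-s)$ on $(T,t]$. The two values of $e(t)$ differ by $2\int_0^{t-T}|q|$. Therefore $\int_0^\infty|q|\le W/2$.

Since $q$ is integrable and $\ddot q(t)=\mu([0,t])$ is bounded and convergent, the functions $q$, $\dot q$ and $\ddot q$ all tend to zero.

Let

$$\phi(t)=\frac{t^3}6-3t^2+\frac{27}2t-9,\qquad0\le t\le9.$$

Set $\phi(t)=\phi(18-t)$ on $[9,15]$, and continue with period $12$ on $[3,\infty)$. Because $\dot\phi(3)=\dot\phi(9)=0$, this function is $C^2$. It satisfies $|\phi|\le9$, and $|\phi'''|=1$ almost everywhere. Three integrations by parts give

$$\frac{27}2=\dot\phi(0)=\int_0^\infty q\,\phi'''\,dt+\int_{[0,\infty)}\phi\,d\mu\le\frac W2+9.$$

Thus $W\ge9$.

For (8), we have $|u|\le5/3$ and

$$\dot u(t)=-\tfrac49d(t)+\tfrac12d(t-3)-\tfrac1{18}d(t-9),$$

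so $|\dot u|\le1$. Its impulse response is $t-2t^2/9$ on $[0,3]$, $(9-t)^2/36$ on $[3,9]$, and zero afterwards. This response is nonnegative and has integral $9/2$, so $|e|\le9/2$. ∎

*Proof of Theorem 5.1:*

We use normalized units and write $C=C(\kappa)$.

**A. Necessity**

Every admissible input satisfies $u\le u^\flat$. Under $d\equiv-1$ this gives $e\le e^\flat$, so the condition in (i) is necessary.

If a non-overshooting controller has precision less than $W$, then the shifted error $e-W/2$ satisfies Theorem 3.1(i). Hence $W\ge C$, which proves (ii). It remains to prove (iii), which also gives sufficiency in (i).

**B. Reaching stage**

Choose $0<\varepsilon<\min\{1,\kappa-1\}$. By Theorem 3.1 and scaling, the reduced limits $|u|\le\kappa-\varepsilon$ and $|\dot u|\le1-\varepsilon$ allow a band of some finite width $W'$.

Apply $u^\flat$ until a large time $T_0\ge2\kappa$, and then lower $u$ from $\kappa$ to $0$ at unit rate. Up to time $T_0$, every disturbance gives $e\ge e^\flat\ge0$ and $v\ge\dot e^\flat$. Both $e^\flat(T_0)$ and $\dot e^\flat(T_0)$ tend to infinity with $T_0$, while the final ramp lowers $v$ by at most $\kappa$.

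For large $T_0$, the error therefore stays nonnegative, and the stage ends with

$$e\ge W'/2,\qquad v\ge0,\qquad u=0.$$

These final states form a bounded set. Reset the clock to zero at the end of this stage.

**C. Regulating stage**

Run two internal copies of (1), both driven by the observed disturbance.

- The copy $(e_A,u_A)$ starts from the state $(W'/2,0,0)$ and stays in $[0,W']$ under the reduced limits.
- The copy $(e_B,u_B)$ starts from the state $(C/2,0,0)$ and stays in $[0,C]$ under the full limits.

By (12), their velocities are uniformly bounded.

Fix a smooth function $\chi:[0,\infty)\to(0,1]$ that equals $1$ near zero and $\exp(-s)$ for large $s$. For $0<\gamma\le1$, put $\lambda(t)=\chi(\gamma t)$. Then $|\lambda^{(j)}|=O(\gamma^j)\lambda$ for $j=1,2,3$. Define

$$z(t)=e(0)-\frac{W'}2+v(0)\int_0^t\lambda\ \ge0,\qquad\Delta=e_A+z-e_B.$$

The disturbance cancels in $\ddot\Delta=u_A+\ddot z-u_B$. Uniformly in time and in the disturbance,

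$$\Delta=O(1/\gamma),\qquad\dot\Delta,\ \ddot\Delta=O(1),\qquad \ddot z,\ z'''=O(\gamma).$$

Apply the causal input $u=u_B+(\lambda\Delta)''$. It starts at zero, and the resulting error is

$$e=e_B+\lambda\Delta=(1-\lambda)e_B+\lambda(e_A+z)\ge0.$$

By the Leibniz rule,

$$u=(1-\lambda)u_B+\lambda\big(u_A+O(\gamma)\big),\qquad\dot u=(1-\lambda)\dot u_B+\lambda\big(\dot u_A+O(\gamma)\big).$$

Choose $\gamma$ so small that both $O(\gamma)$ terms are at most $\varepsilon$ in absolute value. Then $|u|\le\kappa$ and $|\dot u|\le1$. Finally, $e\le C+\lambda\sup|\Delta|$, and $\lambda$ decays exponentially. Enlarging $N$ to cover the reaching stage gives (11). ∎
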